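\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\br}{\bar\rho}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathrm{I}}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\large\bf Moment inequalities and density estimation under the sharp $\rho$-mixing rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.}
We show that under Ibragimov's condition $\sum_j\rho(2^j)<\infty$, every moment of the maximal partial sum of a centered $\rho$-mixing sequence is at most a constant times the same moment for independent summands with the same marginals. Stationarity is not needed, and the summands may take values in any $L^r$ space, $1\le r<\infty$. In particular, Rosenthal's inequality holds for all $p\ge2$ under this one condition, where Shao's inequality (1995) requires $\sum_j\rho^{2/p}(2^j)<\infty$. The key step is a covariance inequality at stopping times, which gives Hoffmann-J\o rgensen's inequality in every Banach space. It follows that the $L^r$ risk of a kernel density estimator is at most a constant times its i.i.d.\ risk, for all densities, kernels and bandwidths. A stationary example shows that Ibragimov's condition is necessary for these inequalities. We also prove that it is the exact rate condition for the Baum--Katz theorem and for the i.i.d.\ minimax rate of density estimation in $L^r$.

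\smallskip\noindent{\bf Keywords:} $\rho$-mixing; Rosenthal inequality; Hoffmann-J\o rgensen inequality; kernel density estimator; minimax rate; complete convergence

\smallskip\noindent{\bf Mathematics Subject Classification:} Primary 60E15, 62G07; Secondary 60F15, 60G10.}

\section{Introduction}

Given real observations $X_1,\dots,X_n$ with a common density $f$, the kernel density estimator (KDE) of Rosenblatt \cite{Rb} and Parzen \cite{Pa} is
\begin{equation}\label{kde}
f_{n,K}(x)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{X_t-x}{h_n}\Big),\qquad x\in\mathbb R .
\end{equation}
For independent data, its $L^r$ risk is governed by Rosenthal's inequality \cite{Ro}; see Bretagnolle and Huber \cite{BH}. For dependent data, see for instance Bradley \cite{B83} and Dedecker and Merlev\`ede \cite{DM}. Zhao and Lin \cite{ZL} asked whether the i.i.d.\ rates survive under the following kind of dependence, due to Kolmogorov and Rozanov \cite{KR}, when the coefficients decay only logarithmically.

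\medskip\noindent{\bf Definition.} {\it Let $\mathscr F_a^b=\sigma(X_t,\ a\le t\le b)$ and
\[
\rho(n)=\sup_{k\ge1}\ \sup\big\{|\mathrm{Corr}(U,V)|:\ U\in L^2(\mathscr F_1^k),\ V\in L^2(\mathscr F_{k+n}^\infty)\big\}.
\]
The sequence is $\rho$-mixing if $\rho(n)\to0$.}

\medskip
Ibragimov \cite{Ib} proved the central limit theorem under $\sum_j\rho(2^j)<\infty$. The sharpness of this condition for that theorem is studied by Bradley \cite{B87}, Peligrad \cite{P87} and Matsui \cite{Ma}. It also bounds the variance of a sum by a multiple of the sum of the variances (Utev \cite{Ut}). For moments of order $p>2$, the standard tool is the inequality of Shao \cite{Sh}: for centered $X_t$ with partial sums $S_k$,
\begin{equation}\label{shao}
\begin{split}
E\max_{k\le n}|S_k|^p\le{}& Cn^{p/2}\exp\Big(C\sum_{2^j\le n}\rho(2^j)\Big)\max_{t\le n}(EX_t^2)^{p/2}\\
&+Cn\exp\Big(C\sum_{2^j\le n}\rho^{2/p}(2^j)\Big)\max_{t\le n}E|X_t|^p .
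\end{split}
\end{equation}
This gives Rosenthal's bound when $\sum_j\rho^{2/p}(2^j)<\infty$. If $\rho(n)\asymp(\log n)^{-a}$, that means $p<2a$. The same condition is assumed in the $L^p$ theorems of Zhao and Lin \cite[Theorems 4.1 and 4.2]{ZL}. The power $2/p$ comes from interpolating the mixing bound between $L^2$ and $L^\infty$. It reappears when projective inequalities, such as those of Merlev\`ede and Peligrad \cite{MP}, are applied to $\rho$-mixing sequences in this way. Inequalities free of this loss are known under stronger forms of mixing: see Peligrad \cite{P85} for $\phi$-mixing and Utev and Peligrad \cite{UP} for interlaced mixing. A recent Rosenthal inequality for bounded variables under geometric strong mixing is in \cite{DKMW}.

This paper has three aims. The first is to remove the power $2/p$, which to our knowledge has not been done before. We prove more (Theorem 3.2): if $S_n'$ is the sum of independent variables with the same marginals, then
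\[
E\Phi\Big(\max_{k\le n}\|S_k\|\Big)\le C\exp\Big(C\sum_{2^j\le n}\rho(2^j)\Big)E\Phi(\|S_n'\|)
\]
for every convex $\Phi$ of moderate growth and every $L^r$ norm, $r<\infty$. The second is to show that the exponential factor has the right form for every mixing rate (Theorem 4.1). The third is to find the exact mixing rate at which two parts of the i.i.d.\ theory break down: density estimation in $L^r$ (Theorems 5.1 and 5.2) and the Baum--Katz theorem (Theorem 6.1). In both cases it is Ibragimov's condition. We do not treat the supremum norm, and we use no result of \cite{ZL}.

The classical proof of Hoffmann-J\o rgensen's inequality \cite{HJ} restarts the sum at a stopping time. This works under $\phi$-mixing \cite{P85}, but $\rho$-mixing gives no uniform control of conditional probabilities. We use two stopping times instead, one running forward and one backward. They define two events that are rare to the same degree, so no interpolation is needed. Making the cut between them random costs exactly the series $\sum_j\rho(2^j)$. Looking at a path from both ends recalls the fluctuation inequalities of Billingsley \cite[Section 12]{Bi}. The dyadic splitting of a triangle that we use is familiar from Kwapie\'n and Pe\l czy\'nski \cite{KP} and Christ and Kiselev \cite{CK}.

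Section 2 fixes the notation. Section 3 proves the inequalities, and Section 4 shows that they are sharp. Section 5 treats density estimation and Section 6 complete convergence. The classical facts that we need are collected in the Appendix.

\section{Notation and assumptions}

Let $X_1,X_2,\dots$ take values in a separable Banach space $(B,\|\cdot\|)$. Intervals are intervals of integers. Put
\[
S_I=\sum_{t\in I}X_t,\qquad M_I=\max_{J\subset I}\|S_J\|,\qquad X_n^*=\max_{t\le n}\|X_t\|,
\]
where $J$ runs over subintervals of $I$. Write $S_n$ and $M_n$ when $I=[1,n]$, so that $\max_{k\le n}\|S_k\|\le M_n\le2\max_{k\le n}\|S_k\|$. The variables $X_1',X_2',\dots$ are independent, with $X_t'$ distributed as $X_t$. The symbols $S_n'$, $X_n'^*$ and $f_{n,K}'$ refer to this sequence. Set
\[
\Delta_{n,i}=\sum_{j\ge i,\ 2^j\le n}\rho(2^j),\qquad \Delta_n=\Delta_{n,0}.
\]
Let $\mathscr G_p$ be the class of continuous nondecreasing functions $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi(2x)\le2^p\Phi(x)$. Put $\eta_p=4^{-p-1}$ and $\gamma=1-e^{-1}$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We use the following conditions.

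\medskip\noindent
(R) $\sum_{j\ge0}\rho(2^j)<\infty$.\\
(P) $\br:\{1,2,\dots\}\to(0,1]$ is nonincreasing, $\br(n)\to0$, and $\br(n)\ge\br(1)/n$.\\
(B) $h_n\to0$ and $nh_n\to\infty$.\\
(C) $f$ is bounded.\\
(K) $K$ is bounded and integrable.

\medskip\noindent
A function $\br$ as in (P) serves as a prescribed upper bound for $\rho$. We write
\[
R_n=\sum_{2^j\le n}\br(2^j).
\]

\noindent{\bf Remark 1.} The last requirement in (P) is mild. Replacing $\br(n)$ by $\max\{\br(n),\br(1)/n\}$ changes $R_n$ by at most 2.

\section{Moment inequalities for $\rho$-mixing sequences}

Stationarity is not assumed in this section.

\medskip\noindent{\bf Lemma 3.1.} {\it Let $U_t\in L^2(\mathscr F_1^t)$ and $V_t\in L^2(\mathscr F_t^n)$, $t\le n$, be real. Let $u_t,v_t\ge0$ satisfy $\Var(\sum_IU_t)\le\sum_Iu_t$ and $\Var(\sum_IV_t)\le\sum_Iv_t$ for all intervals $I\subset[1,n]$. For $i\ge0$ put
\[
\mathscr T_i=\{(s,t)\in[1,n]^2:\ \lfloor t/2^i\rfloor-\lfloor s/2^i\rfloor\ge2\}.
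\]
Then}
\[
\Big|\sum_{(s,t)\in\mathscr T_i}\Cov(U_s,V_t)\Big|\le2\Delta_{n,i}\Big(\sum_tu_t\Big)^{1/2}\Big(\sum_tv_t\Big)^{1/2}.
\]

\noindent{\it Proof.} The sets $\mathscr T_j$ decrease in $j$ and are empty when $2^j>n$. Let $D_m=[m2^j,(m+1)2^j)\cap[1,n]$. Then $\mathscr T_j\setminus\mathscr T_{j+1}$ is the disjoint union of the products $D_m\times D_{m'}$ with $m'\ge m+2$ and $\lfloor m'/2\rfloor\le\lfloor m/2\rfloor+1$. Here $m'-m\in\{2,3\}$, so each $m$ and each $m'$ occurs at most twice. The two intervals are more than $2^j$ apart, so
\[
\Big|\Cov\Big(\sum_{D_m}U_s,\sum_{D_{m'}}V_t\Big)\Big|\le\rho(2^j)\Big(\sum_{D_m}u_s\Big)^{1/2}\Big(\sum_{D_{m'}}v_t\Big)^{1/2}.
\]
Sum over $(m,m')$ by the Cauchy--Schwarz inequality, and then over $j\ge i$. \hfill$\Box$

\medskip
Let $\tau\in[1,n]\cup\{\infty\}$ and $\tau'\in[1,n]\cup\{-\infty\}$ be random times with $\{\tau=t\}\in\mathscr F_1^t$ and $\{\tau'=t\}\in\mathscr F_t^n$. Put $a=P(\tau\le n)$ and $b=P(\tau'\ge1)$. Apply the lemma to $U_t=\one(\tau=t)$ and $V_t=\one(\tau'=t)$, with $u_t=EU_t$ and $v_t=EV_t$. Since $\mathscr T_i$ contains all pairs with $t-s\ge2^{i+1}$, we obtain
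\begin{equation}\label{stop}
P(\tau'-\tau\ge2^{i+1})\le ab+2\Delta_{n,i}\sqrt{ab}.
\end{equation}
This inequality takes the place of the strong Markov property.

\medskip\noindent{\bf Theorem 3.1.} {\it Let $B$ be any separable Banach space. For all $\lambda>0$ and $i\ge0$,
\begin{equation}\label{hj}
P(M_n>2\lambda+2^{i+1}X_n^*)\le P(M_n>\lambda)^2+2\Delta_{n,i}P(M_n>\lambda).
\end{equation}
If $\Phi\in\mathscr G_p$, $2\Delta_{n,i}\le\eta_p$ and $P(M_n>\lambda_0)\le\eta_p$, then
\begin{equation}\label{hjphi}
E\Phi(M_n)\le2\cdot4^p\big\{\Phi(\lambda_0)+E\Phi(2^{i+1}X_n^*)\big\}.
\end{equation}
In particular, under {\rm(R)}, for every $p\ge1$ there is $C=C(p,\rho)$ such that}
\begin{equation}\label{hjp}
EM_n^p\le C\{(EM_n)^p+E(X_n^*)^p\}.
\end{equation}

\noindent{\it Proof.} Let $\tau$ be the first $t$ with $M_{[1,t]}>\lambda$, and let $\tau'$ be the last $t$ with $M_{[t,n]}>\lambda$. Then $a=b=P(M_n>\lambda)$ in (\ref{stop}). Put $d=2^{i+1}$, and suppose that $\|S_{[s,t]}\|>2\lambda+dX_n^*$. Let $k$ be the first index with $\|S_{[s,k]}\|>\lambda$. For $k\le l<k+d$ and $l\le n$ we have $\|S_{[s,l]}\|\le\lambda+dX_n^*$. Hence $t\ge k+d$ and $\|S_{[k+d,t]}\|>\lambda$. So $\tau\le k$ and $\tau'\ge k+d$, and (\ref{hj}) follows from (\ref{stop}).

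For (\ref{hjphi}) we may assume that $E\Phi(X_n^*)<\infty$. Then $E\Phi(M_n)<\infty$, because $M_n\le nX_n^*$. For $\lambda>\lambda_0$, (\ref{hj}) gives
\[
P(M_n>3\lambda)\le P(dX_n^*>\lambda)+2\eta_pP(M_n>\lambda).
\]
Integrating with respect to $d\Phi(\lambda)$,
\[
4^{-p}E\Phi(M_n)\le E\Phi(M_n/3)\le\Phi(\lambda_0)+E\Phi(dX_n^*)+2\eta_pE\Phi(M_n).
\]
As $2\eta_p=4^{-p}/2$, this is (\ref{hjphi}). Under (R) we can fix $i$ with $2\Delta_{n,i}\le\eta_p$ for all $n$. Taking $\lambda_0=EM_n/\eta_p$ gives (\ref{hjp}). \hfill$\Box$

\medskip
The next theorem is our main result.

\medskip\noindent{\bf Theorem 3.2.} {\it Let $1\le p,r<\infty$. Let $B$ be $\mathbb R$ or a separable space $L^r(\mu)$ with $\mu$ $\sigma$-finite. There are constants $\epsilon_0>0$ and $C_0$, depending only on $p$ and $r$, with the following property. If the $X_t$ are integrable and centered and $\rho(q)\le\epsilon_0$ for some $q$, then for every convex $\Phi\in\mathscr G_p$ and every $n$,
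\begin{equation}\label{main}
E\Phi(M_n)\le C(p,r,q)\,e^{C_0\Delta_n}\,E\Phi(\|S_n'\|).
\end{equation}
In particular, under {\rm(R)} we have $E\Phi(M_n)\le C(p,r,\rho)\,E\Phi(\|S_n'\|)$.}

\medskip\noindent{\it Proof.} Put $\epsilon=\frac12\min(\eta_4,\eta_p,\eta_r)$. In Steps 1--4 we assume $\Delta_n\le\epsilon$ and prove
\begin{equation}\label{small}
E\Phi(M_n)\le C(p,r)\,E\Phi(\|S_n'\|).
\end{equation}
Step 5 removes this assumption.

\smallskip{\it Step 1.} Let the $X_t$ be real, centered and square integrable, and put $\sigma_I^2=\sum_IEX_t^2$. We show that
\begin{equation}\label{kol}
EM_n^2\le C\sigma_{[1,n]}^2 .
\end{equation}
Let $W\le n$ be the least constant such that $ES_I^2\le W\sigma_I^2$ for all $I\subset[1,n]$. The terms of $ES_I^2$ with $|s-t|\le1$ contribute at most $3\sigma_I^2$. By Lemma 3.1 with $i=0$, the others contribute at most $4\Delta_nW\sigma_I^2$. Thus $W\le3+4\Delta_nW$, and $W\le6$.

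We claim that, for an absolute constant $A$,
\begin{equation}\label{quant}
P(M_I>A\sigma_I)\le\eta_4\qquad\text{for all }I\subset[1,n].
\end{equation}
We use induction on the length of $I$, and may assume that $\sigma=\sigma_I>0$. Fix an integer $m$. For $1\le l\le m$, let $t_l$ be the first point of $I$ at which the accumulated variance reaches $l\sigma^2/m$. Removing these points from $I$ leaves shorter intervals $J$, possibly none, each with $\sigma_J^2\le\sigma^2/m$. Moreover,
\[
M_I\le2\max_l|S_{I\cap[1,t_l]}|+2\max_JM_J .
\]
Put $x=A\sigma/4$. Apply (\ref{hjphi}) on $J$ with $i=0$, $\lambda_0=A\sigma_J$ and the function $\min(y/x,1)^4\in\mathscr G_4$. This is allowed by the induction hypothesis, and it gives
\[
P(M_J>x)\le512\{(A\sigma_J/x)^4+4\sigma_J^2/x^2\}.
\]
Together with Chebyshev's inequality at the points $t_l$, this yields
\[
P(M_I>A\sigma)\le\frac{96m}{A^2}+512\Big(\frac{256}m+\frac{64}{A^2}\Big).
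\]
Choose $m$ and then $A$ so that the right side is at most $\eta_4$. This proves (\ref{quant}). Now (\ref{kol}) follows from (\ref{hjphi}) with $\Phi(y)=y^2$.

\smallskip{\it Step 2.} For real centered $X_t$ we show that $EM_n\le CE|S_n'|$. Let $Q=(\sum_tX_t'^2)^{1/2}$ and $\lambda=2EQ$, which we may assume positive. By Lemma A.1(c), $\lambda\le CE|S_n'|$. Let $Q_t$ be $Q$ with the $t$-th term omitted. It is independent of $X_t'$, and $P(Q_t\le\lambda)\ge1/2$. Since $Q\le|X_t'|+Q_t$,
\[
\frac\lambda2=\sum_tE\frac{X_t'^2}{Q}\ge\frac12\sum_tE\frac{X_t^2}{|X_t|+\lambda},
\]
where $0/0=0$. Hence
\[
\sum_tEX_t^2\one(|X_t|\le\lambda)\le2\lambda^2,\qquad\sum_tE|X_t|\one(|X_t|>\lambda)\le2\lambda.
\]
Split $X_t$ at the level $\lambda$ and center both parts. Use (\ref{kol}) for the small parts and the triangle inequality for the large parts. This gives $EM_n\le C\lambda$.

\smallskip{\it Step 3.} In any Banach space, the bound $EM_n\le CE\|S_n'\|$ implies (\ref{small}). Indeed, apply (\ref{hjphi}) with $i=0$ and $\lambda_0=CE\|S_n'\|/\eta_p$. By Jensen's inequality, $\Phi(\lambda_0)\le CE\Phi(\|S_n'\|)$. By Lemma A.1(a,b), $E\Phi(2X_n^*)\le CE\Phi(\|S_n'\|)$. The same argument works with $r$ in place of $p$.

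\smallskip{\it Step 4.} Let $B=L^r(\mu)$, and take jointly measurable versions $X_t(x)$. Apply Steps 2 and 3, with $\Phi(y)=y^r$, to the real sequence $(X_t(x))_t$ and integrate over $x$. We get
\begin{equation}\label{fub}
EM_n^r\le CE\|S_n'\|^r .
\end{equation}
Put $\lambda=2EX_n'^*$, so that $\lambda\le CE\|S_n'\|$ by Lemma A.1(b). The events that $\|X_t'\|$ is the only norm exceeding $\lambda$ are disjoint, and $P(X_n'^*\le\lambda)\ge1/2$. Therefore
\[
\sum_tE\|X_t\|\one(\|X_t\|>\lambda)\le2EX_n'^*=\lambda.
\]
Split $X_t$ according to whether $\|X_t\|\le\lambda$, and center both parts. The large parts contribute at most $2\lambda$ to $EM_n$ and to $E\|S_n'\|$. The small parts are bounded by $2\lambda$. By (\ref{fub}) and Lemma A.1(d), they contribute at most $C(E\|S_n'\|+\lambda)$ to $EM_n$. So $EM_n\le CE\|S_n'\|$, and Step 3 gives (\ref{small}).

\smallskip{\it Step 5.} Take $\epsilon_0=\epsilon/2$. Increasing $q$, we may assume that $q=2^{i_0}$. Let $X^{(i)}$ be the sequence obtained from $X$ by making its consecutive blocks of length $2^i$ independent, while keeping the law of each block. Let $M^{(i)}$ be the corresponding version of $M_n$. If $2^i>n$, then $M^{(i)}$ has the law of $M_n$.

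Each residue class modulo $q$ of $X^{(i_0)}$ is an independent sequence. By (\ref{small}) for these classes and Lemma A.1(b),
\begin{equation}\label{start}
E\Phi(M^{(i_0)})\le C(p,r,q)E\Phi(\|S_n'\|).
\end{equation}
Next we show that
\begin{equation}\label{stage}
E\Phi(M^{(i')})\le C(p,r)E\Phi(M^{(i)})\quad\text{if }i<i'\text{ and }\sum_{i\le j<i'}\rho(2^j)\le\epsilon .
\end{equation}
By Lemma A.2, the coefficients of $X^{(i')}$ are at most $\rho(\cdot)$, and they vanish at lags of $2^{i'}$ or more. Cut the first $n$ terms of $X^{(i')}$ into blocks $D$ of length $2^i$, the last possibly shorter, with sums $Y_1,Y_2,\dots$. Then
\[
M^{(i')}\le M_{\rm odd}+M_{\rm even}+2\max_DM_D,
\]
where $M_{\rm odd}$ and $M_{\rm even}$ are the maxima formed from $(Y_{2k-1})$ and $(Y_{2k})$. The coefficient of either sequence at lag $2^l$ is at most $\rho(2^{i+l})\one(i+l<i')$, so (\ref{small}) applies to both. Their independent versions are block sums of $X^{(i)}$. By Lemma A.1(b), $E\Phi(M_{\rm odd})$ and $E\Phi(M_{\rm even})$ are therefore at most $CE\Phi(M^{(i)})$. By Lemma A.1(a), $E\Phi(\max_DM_D)\le2E\Phi(M^{(i)})$. This proves (\ref{stage}).

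Start from $i_0$ and apply (\ref{stage}) repeatedly, each time with the largest admissible $i'\le\lfloor\log_2n\rfloor+1$, until $2^{i'}>n$. Since $\rho(2^j)\le\epsilon/2$ for $j\ge i_0$, every step but the last uses more than $\epsilon/2$ of the sum $\Delta_n$. So there are at most $1+2\Delta_n/\epsilon$ steps. With (\ref{start}), this proves (\ref{main}). \hfill$\Box$

\medskip\noindent{\bf Corollary 3.1.} {\it Let $(X_t)$ be real, centered and $\rho$-mixing, and let $p\ge2$. Then, with $C=C(p,\rho)$,
\begin{equation}\label{ros}
E\max_{k\le n}|S_k|^p\le Ce^{C\Delta_n}\Big\{\Big(\sum_{t\le n}EX_t^2\Big)^{p/2}+\sum_{t\le n}E|X_t|^p\Big\}.
\end{equation}
Under {\rm(R)} we also have, for all $\lambda>0$, the Fuk--Nagaev type bound}
\[
P\Big(\max_{k\le n}|S_k|>\lambda\Big)\le C\Big\{\Big(\frac{E|S_n'|}\lambda\Big)^p+\sum_{t\le n}E\min\Big(\frac{|X_t|}\lambda,1\Big)^p\Big\}.
\]

\noindent{\it Proof.} The first bound is (\ref{main}) followed by Rosenthal's inequality for $S_n'$. For the second, use (\ref{hjphi}) with $\Phi(y)=\min(y/\lambda,1)^p$ and $\lambda_0=EM_n/\eta_p$, and bound $EM_n$ by (\ref{main}). \hfill$\Box$

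\medskip\noindent{\bf Remark 2.} Inequality (\ref{ros}) has $\rho$ where (\ref{shao}) has $\rho^{2/p}$. It also has sums of moments where (\ref{shao}) has $n$ times their maximum, so it applies to weighted sums with arbitrary weights. For $\rho(n)\asymp(\log n)^{-a}$ with $a>1$, it gives Rosenthal's bound for all $p$, and not only for $p<2a$. The variance bound at the start of Step 1 is known \cite{Ut}; we included the short proof for completeness.

\section{Sharpness of the mixing rate}

Fix $\br$ satisfying (P). We construct a stationary sequence with $\rho\le\br$ in which values are repeated along the paths of a renewal process. Poisson systems of null recurrent paths are a known source of long memory; see Rosi\'nski and Samorodnitsky \cite{RS}. What we need here is a choice of gaps that keeps the maximal correlation small.

Let $G\in\{1,2,\dots,\infty\}$ have hazard rates $w_k=\br(k^2)/(16k)$, that is,
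\[
T(j):=P(G>j)=\prod_{k\le j}(1-w_k),\qquad P(G=k)=w_kT(k-1).
\]
A {\it path} is a nonempty set of positive integers. Define a $\sigma$-finite measure on paths as follows: the first point is $b\ge1$ with weight $T(b-1)$, and the later gaps are independent copies of $G$. Give each path an independent {\it label}, consisting of a value with law $F$ and a priority uniform on $[0,1]$. Let $\nu$ be the resulting measure on labelled paths, and let $\Pi$ be a Poisson process with intensity $\nu$.

If some path of $\Pi$ contains $t$, let $X_t$ be the value of the one with least priority. Otherwise let $X_t$ be an independent draw from a law $F_0$. Let $N_n$ be the number of paths that meet $[1,n]$. For $i\le N_n$, let $m_i$ be the number of times $t\le n$ at which the $i$-th of these paths supplies $X_t$. Given the paths and the priorities, the values are i.i.d.\ with law $F$.

\medskip\noindent{\bf Lemma 4.1.} {\it The sequence $(X_t)$ is strictly stationary with marginal law $\gamma F+(1-\gamma)F_0$, and $\rho(n)\le\br(n)$ for all $n$. Moreover,
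\begin{gather}
T(j)\le\Big(\frac{en}{j+1}\Big)^{1/15}T(n)\quad(0\le j\le n),\qquad T(n)\le2e^{-R_n/64},\label{T}\\
E\sum_im_i=\gamma n,\qquad EN_n\le2nT(n),\label{N}
\end{gather}
and for every $p>1$,}
\begin{equation}\label{mp}
E\sum_im_i^p\ge\gamma^pn\,(2T(n))^{1-p}.
\end{equation}

\noindent{\it Proof.} {\it Step 1: stationarity.} The paths containing $t$ have mass 1. This follows by induction on $t$, since $T(t-1)+\sum_{s<t}P(G=t-s)=1$. Hence the paths whose last point in $[1,k]$ is $k-a$ have mass $T(a)$, for $0\le a<k$. The paths whose first point after $k$ is $k+b$ have mass
\[
T(k+b-1)+\sum_{s=1}^kP(G=k+b-s)=T(b-1).
\]
So the parts of the paths after $k$, shifted back by $k$, again form a Poisson process with intensity $\nu$. This gives stationarity. Each $t$ lies on a Poisson(1) number of paths, which gives the marginal law and the first part of (\ref{N}).

\smallskip{\it Step 2: mixing.} Let $H_k^-\subset L^2(\nu)$ consist of the functions of the label and of the part of the path in $[1,k]$ that vanish when this part is empty. Define $H_k^+$ in the same way from the part in $(k,\infty)$. Put
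\[
\theta(d)=\sup\{|\langle g,g'\rangle|:\ k\ge1,\ g\in H_k^-,\ g'\in H_{k+d}^+,\ \|g\|=\|g'\|=1\}.
\]
This is nonincreasing in $d$. By Lemmas A.2 and A.3, $\rho(n)\le\theta(n-1)$. Labels are independent of paths, so in bounding $\theta$ we may fix the label and integrate over it afterwards.

Let $\ell\ge0$, $g\in H_k^-$ and $g'\in H_{k+\ell}^+$. Let $A$ be the set of paths that meet $(k,k+\ell]$. Let $x_a$ be the mean of $g$ given that the last point in $[1,k]$ is $k-a$. Let $y_b$ be the mean of $g'$ given that the first point after $k+\ell$ is $k+\ell+b$. Then $\sum_aT(a)x_a^2\le\|g\|^2$ and $\sum_bT(b-1)y_b^2\le\|g'\|^2$. By the renewal property,
\[
\langle g,\one_{A^c}\,g'\rangle=\sum_{0\le a<k}\ \sum_{b\ge1}x_ay_bP(G=a+\ell+b).
\]
Since $\br$ and $T$ are nonincreasing,
\[
P(G=a+\ell+b)\le\frac{\br((\ell+1)^2)}{16(a+b)}\sqrt{T(a)T(b-1)}.
\]
Hilbert's inequality (Lemma A.4) and $\pi/16<1/5$ give
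\begin{equation}\label{jump}
|\langle g,\one_{A^c}\,g'\rangle|\le\kappa_\ell\|g\|\|g'\|,\qquad\kappa_\ell:=\br((\ell+1)^2)/5.
\end{equation}
In particular, $\theta(0)\le\kappa_0\le1/5$.

Now let $g'\in H_{k+d}^+$ with $d\ge\ell\ge1$, and let $\tilde g$ be the orthogonal projection of $g$ on $H_k^+$. Then $\|\tilde g\|\le\kappa_0\|g\|$. By the renewal property, $\tilde g$ depends only on the first point after $k$, so $\one_A\tilde g\in H_{k+\ell}^-$. Since $\one_Ag'\in H_k^+$, we have $\langle g,\one_Ag'\rangle=\langle\one_A\tilde g,g'\rangle$. Together with (\ref{jump}), this shows that
\[
\theta(d)\le\kappa_\ell+\kappa_0\theta(d-\ell).
\]
For $n\ge2$ take $\ell=\lfloor\sqrt{n-1}\rfloor$ and iterate $\ell$ times. As $(\ell+1)^2\ge n$ and $\br(1)\le n\br(n)$,
\[
\theta(n-1)\le\theta(\ell^2)\le\tfrac54\kappa_\ell+\kappa_0^{\ell+1}\le\br(n)\{\tfrac14+(\ell+1)^25^{-\ell-1}\}\le\br(n).
\]

{\it Step 3: the estimates.} The first part of (\ref{T}) follows from $-\log(1-w_k)\le1/(15k)$. Summing it gives $EN_n=\sum_{j<n}T(j)\le2nT(n)$. The second part of (\ref{T}) follows from
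\[
16\sum_{k\le n}w_k\ge\frac12\sum_{1\le j\le\log_2n}\br(4^j)\ge\frac{R_n-2}4.
\]
Finally, H\"older's inequality gives $\gamma n\le(E\sum_im_i^p)^{1/p}(EN_n)^{1-1/p}$, which yields (\ref{mp}). \hfill$\Box$

\medskip\noindent{\bf Theorem 4.1.} {\it Assume {\rm(P)} and let $p>1$. Let $C_p(n)$ be the least constant such that $EM_n^p\le C_p(n)E|S_n'|^p$ for all real centered sequences with $\rho\le\br$. Then
\[
c\,e^{(p-1)R_n/64}\le C_p(n)\le Ce^{CR_n}.
\]
The lower bound holds already for bounded stationary sequences. It also holds for the best constant in {\rm(\ref{hjp})} and, if $p\ge2$, for the best factor in front of the braces in {\rm(\ref{ros})}. So each of these inequalities holds with a constant independent of $n$, for all sequences with $\rho\le\br$, if and only if $\sum_j\br(2^j)<\infty$.}

\medskip\noindent{\it Proof.} The upper bound is Theorem 3.2. For the lower bound, let $F=F_0$ give mass $\delta/2$ to each of $\pm1$ and mass $1-\delta$ to 0. The sample uses at most $n$ independent draws. Keeping only the event that exactly one of them is nonzero, we get
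\[
E|S_n|^p\ge\delta(1-\delta)^nE\sum_im_i^p .
\]
Fix $n$ and let $\delta\to0$. Each of the quantities $E|S_n'|^p$ and $(EM_n)^p+E(X_n^*)^p$ is at most $2n\delta+o(\delta)$. So is the expression in braces in (\ref{ros}) when $p\ge2$. Now apply (\ref{mp}) and (\ref{T}). \hfill$\Box$

\medskip\noindent{\bf Remark 3.} The example has $(ES_n^2)^{p/2}=o(\delta)$ for $p>2$. So when (R) fails, Rosenthal's inequality cannot be saved by writing the true variance of $S_n$ in its first term. We have not tried to match the constants in the two exponents.

\section{Convergence rates of density estimators in $L^r$-norm}

In this section the $X_t$ are real with a common density $f$, and $\|\cdot\|_r$ is the norm of $L^r(\mathbb R)$.

\medskip\noindent{\bf Theorem 5.1.} {\it Let $1\le p,r<\infty$.

{\rm(i)} Assume {\rm(R)}. There is $C=C(p,r,\rho)$ such that for all $f,K\in L^r$, all $n$ and $h_n>0$, and all convex $\Phi\in\mathscr G_p$,
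\[
E\Phi(\|f_{n,K}-f\|_r)\le C\,E\Phi(\|f_{n,K}'-f\|_r).
\]

{\rm(ii)} Assume {\rm(R)}, {\rm(B)}, {\rm(C)} and {\rm(K)}. Then for every $p\ge2$,
\[
\sup_xE|f_{n,K}(x)-Ef_{n,K}(x)|^p+E\|f_{n,K}-Ef_{n,K}\|_p^p=O\big((nh_n)^{-p/2}\big).
\]

{\rm(iii)} Assume {\rm(P)}. For every density $f$ there is a stationary sequence with marginal density $f$ and $\rho\le\br$ such that, for every bounded $K$ and all $n$, $h_n$ and $x$,}
\[
\Var f_{n,K}(x)\ge c\,e^{R_n/64}\,\Var f_{n,K}'(x).
\]

\noindent{\it Proof.} Write $K_t(x)=K((X_t-x)/h_n)$.

(i) Apply Theorem 3.2 to the $L^r$-valued variables $(K_t-EK_t)/(nh_n)$. This bounds $E\Phi(\|f_{n,K}-Ef_{n,K}\|_r)$ by $CE\Phi(\|f_{n,K}'-Ef_{n,K}\|_r)$. The bias $b=\|Ef_{n,K}-f\|_r$ is the same for both sequences, and $\Phi(b)\le E\Phi(\|f_{n,K}'-f\|_r)$ by Jensen's inequality. The triangle inequality completes the proof.

(ii) For $u\in\{2,p\}$ we have $E|K_1(x)|^u\le h_n\|f\|_\infty\|K\|_u^u$ and $\int E|K_1(x)|^udx=h_n\|K\|_u^u$. By (\ref{ros}), the supremum and the integral over $x$ of $E|\sum_t(K_t(x)-EK_t(x))|^p$ are both at most $C\{(nh_n)^{p/2}+nh_n\}$.

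(iii) Use the sequence of Section 4, with $F=F_0$ having density $f$. Conditioning on the paths and priorities gives
\[
\Var\Big(\sum_tK_t(x)\Big)\ge\Var(K_1(x))\,E\sum_im_i^2 .
\]
Now use (\ref{mp}) and (\ref{T}). \hfill$\Box$

\medskip\noindent{\bf Remark 4.} Part (ii) is the conclusion of Theorems 4.1 and 4.2 of \cite{ZL}, with $\sum_j\rho^{2/p}(2^j)<\infty$ weakened to (R). Part (iii) shows that no weaker rate will do, whatever the bandwidth. When $nh_n$ grows like a power of $n$, (ii) can also be deduced from (\ref{shao}). This is not so for general bandwidths, nor for part (i). The proof of (i) applies unchanged to any estimator of the form $n^{-1}\sum_tk_n(X_t,\cdot)$ in any dimension, such as histograms and projection estimators.

\medskip
When (R) fails, no other estimator can recover the i.i.d.\ rate. Let $\beta>0$ and $l=\lceil\beta\rceil-1$. Let $\mathscr H(\beta,L)$ be the class of densities on $\mathbb R$ that vanish outside $[0,1]$ and satisfy $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$. Take $L$ so large that $\mathscr H(\beta,L/2)$ contains a density $f_0$ bounded away from zero on $[1/4,3/4]$. Define
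\[
\mathscr R_n=\inf_{\hat f}\ \sup\ E\|\hat f-f\|_r .
\]
The infimum is over all estimators based on $X_1,\dots,X_n$. The supremum is over all stationary sequences with $\rho\le\br$ and marginal density $f\in\mathscr H(\beta,L)$.

\medskip\noindent{\bf Theorem 5.2.} {\it Assume {\rm(P)} and let $1\le r<\infty$. For all large $n$,
\[
c\,\big(ne^{-R_n/64}\big)^{-\beta/(2\beta+1)}\le\mathscr R_n\le C\big(ne^{-CR_n}\big)^{-\beta/(2\beta+1)}.
\]
In particular, $\mathscr R_n\asymp n^{-\beta/(2\beta+1)}$ if and only if $\sum_j\br(2^j)<\infty$.}

\medskip\noindent{\it Proof.} For the upper bound, take a bounded, compactly supported kernel of order $l$, and let $1/n\le h_n\le1$. Uniformly over $\mathscr H(\beta,L)$, the bias is $O(h_n^\beta)$ and $E\|f_{n,K}'-Ef_{n,K}\|_r=O((nh_n)^{-1/2})$. By Theorem 3.2, the risk is at most
\[
C\{h_n^\beta+e^{C_0R_n}(nh_n)^{-1/2}\}.
\]
Take $h_n=(ne^{-2C_0R_n})^{-1/(2\beta+1)}$. This is admissible for large $n$, because $R_n=o(\log n)$.

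For the lower bound, put $k=\lceil(2nT(n))^{1/(2\beta+1)}\rceil$. Note that $nT(n)\to\infty$ by (\ref{T}). Let $\psi\ne0$ be smooth, supported in $(0,1)$, with $\int\psi=0$. For $\omega\in\{0,1\}^k$ and a small constant $a>0$, the functions
\[
f_\omega(x)=f_0(x)+ak^{-\beta}\sum_{j=1}^k\omega_j\psi\big(2k(x-1/4)-j+1\big)
\]
belong to $\mathscr H(\beta,L)$. Use the sequence of Section 4, where $F_0$ has density $f_0$ and $F$ has density $f_0+(f_\omega-f_0)/\gamma$. Its marginal density is $f_\omega$.

Only the values of the $N_n$ paths have a law that depends on $\omega$. So if $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of $(X_1,\dots,X_n)$ is at most
\[
EN_n\cdot Ca^2k^{-2\beta-1}\le Ca^2,
\]
by (\ref{N}). Assouad's lemma \cite[Theorem 2.12]{Ts} then gives $\max_\omega E\int_0^1|\hat f-f_\omega|\ge ck^{-\beta}$ for every estimator $\hat f$. The $L^r$ loss is at least this integral, and (\ref{T}) completes the proof. \hfill$\Box$

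\medskip\noindent{\bf Remark 5.} The new part of Theorem 5.2 is the lower bound; the upper bound can also be obtained from (\ref{shao}). For $\br(n)\asymp(\log n)^{-a}$, dependence multiplies the minimax risk by a bounded factor if $a>1$, by $(\log n)^{\Theta(1)}$ if $a=1$, and by $\exp(\Theta((\log n)^{1-a}))$ if $0<a<1$.

\section{Complete convergence and strong laws}

Let $p>1$, $\alpha>1/2$ and $\alpha p\ge1$. For i.i.d.\ centered variables with $E|X_1|^p<\infty$, Baum and Katz \cite{BK} proved that
\begin{equation}\label{bk}
\sum_{n\ge1}n^{\alpha p-2}P\Big(\max_{k\le n}|S_k|>\epsilon n^\alpha\Big)<\infty\qquad\text{for all }\epsilon>0.
\end{equation}
Shao \cite{Sh} obtained (\ref{bk}) for $\rho$-mixing sequences under (R) when $p<2$. For $p\ge2$ he assumed $\sum_j\rho^{2/u}(2^j)<\infty$ for some $u>p$. The exact condition does not depend on $p$ or $\alpha$.

\medskip\noindent{\bf Theorem 6.1.} {\it {\rm(i)} Under {\rm(R)}, {\rm(\ref{bk})} holds for every identically distributed centered sequence with $E|X_1|^p<\infty$.

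{\rm(ii)} Assume {\rm(P)} and $\sum_j\br(2^j)=\infty$. There is a stationary sequence with $\rho\le\br$ and a symmetric marginal law with $E|X_1|^p<\infty$ for which {\rm(\ref{bk})} fails. If $\alpha=1/p$, then $S_n/n^{1/p}$ does not even tend to zero in probability, so the Marcinkiewicz--Zygmund law fails.}

\medskip\noindent{\it Proof.} (i) Put $Y=X_1\one(|X_1|\le n^\alpha)$. Then $n|EY|=o(n^\alpha)$. For $u\ge2$ and large $n$, (\ref{ros}) bounds the probability in (\ref{bk}) by
\[
nP(|X_1|>n^\alpha)+Cn^{-\alpha u}\{(nEY^2)^{u/2}+nE|Y|^u\}.
\]
Take $u=2$ if $p<2$. Otherwise take $u>p$ with $u(\alpha-1/2)>\alpha p-1$. By Fubini's theorem, $\sum_nn^{\alpha p-1}P(|X_1|>n^\alpha)$ and $\sum_nn^{\alpha p-1-\alpha u}E|Y|^u$ are finite. If $p\ge2$, the remaining series is at most $C\sum_nn^{\alpha p-2-u(\alpha-1/2)}<\infty$.

(ii) Use the sequence of Section 4 with a symmetric law $F=F_0$, and write $T=T(n)$. Call a path {\it long} if $m_i\ge\gamma/(4T)$, and let $D_n$ be the number of long paths. By (\ref{N}), the expected sum of $m_i$ over the long paths is at least $\gamma n/2$. A path leaves $[1,n]$ at the latest at its first gap larger than $n$. So its number of points in $[1,n]$ is dominated by a geometric variable with mean $1/T$, and $E\sum_im_i^2\le2T^{-2}EN_n\le4n/T$. The Cauchy--Schwarz inequality now gives $ED_n\ge\gamma^2nT/16$.

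Let $y>0$ and $z=P(|X_1|\ge y)$. Since $D_n\le N_n$ and $N_n$ is Poisson, the probability that some long path has a value of modulus at least $y$ is
\[
E\{1-(1-z)^{D_n}\}\ge\gamma^2znT/16-2(znT)^2 .
\]
The left side increases with $z$, so it is at least $c\min(1,znT)$. Given the paths and priorities, $S_n$ is a sum of independent symmetric terms. By Lemma A.1(e),
\begin{equation}\label{low}
P\big(|S_n|\ge\gamma y/(4T)\big)\ge c\min(1,znT).
\end{equation}

Put $T_j=T(2^j)$, $y_j=8\gamma^{-1}T_j2^{(j+1)\alpha}$ and $z_j=2^{-j\alpha p}/T_j$. By (\ref{T}), $T_j\to0$ and $T_j\ge c2^{-j/15}$. So there is an infinite set $\mathscr J$ with $\sum_{\mathscr J}T_j^{p-1}<\infty$ and $\sum_{\mathscr J}z_j\le1$. Let $F$ give mass $z_j/2$ to each of $\pm y_j$ for $j\in\mathscr J$, and the remaining mass to 0. Then $E|X_1|^p=C\sum_{\mathscr J}T_j^{p-1}<\infty$. For $j\in\mathscr J$ and $2^j\le n<2^{j+1}$, we have $cT_j\le T(n)\le T_j$, and (\ref{low}) gives
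\[
P(|S_n|>n^\alpha)\ge c\,2^{j(1-\alpha p)}.
\]
Each such block of $n$ adds at least a fixed positive amount to the series (\ref{bk}) with $\epsilon=1$. If $\alpha p=1$, the last display also proves the final assertion. \hfill$\Box$

\section*{Appendix}

Parts (b)--(e) of the first lemma follow from Jensen's inequality, symmetrization, and the inequalities of L\'evy, Khintchine and Hoffmann-J\o rgensen; see \cite[Chapters 2, 4 and 6]{LT}. Part (a) follows from $1-e^{-x}\ge\frac12\min(x,1)$. The second lemma is due to Cs\'aki and Fischer; see \cite[Chapter 6]{B07}.

\medskip\noindent{\bf Lemma A.1.} {\it {\rm(a)} If $\xi_t\ge0$ are arbitrary random variables, and $\xi_t'$ are independent with the same marginals, then $P(\max_t\xi_t>x)\le2P(\max_t\xi_t'>x)$.

In {\rm(b)--(e)}, the $X_t'$ are independent and centered.

{\rm(b)} For convex $\Phi\in\mathscr G_p$ and $A\subset[1,n]$, we have $E\Phi(\|\sum_AX_t'\|)\le E\Phi(\|S_n'\|)$ and $E\Phi(X_n'^*)\le2^{p+1}E\Phi(\|S_n'\|)$.

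{\rm(c)} In the real case, $E(\sum_{t\le n}X_t'^2)^{1/2}\le CE|S_n'|$ for an absolute constant $C$.

{\rm(d)} If $\|X_t'\|\le b$ for all $t$, then $E\|S_n'\|^r\le C(r)(E\|S_n'\|+b)^r$ for $r\ge1$.

{\rm(e)} If the $X_t'$ are symmetric, then $P(X_n'^*\ge x)\le2P(\|S_n'\|\ge x)$.}

\medskip\noindent{\bf Lemma A.2.} {\it If the $\sigma$-fields $\mathscr A_i\vee\mathscr B_i$ are independent, then the maximal correlation of $\bigvee_i\mathscr A_i$ and $\bigvee_i\mathscr B_i$ is the supremum over $i$ of the maximal correlations of $\mathscr A_i$ and $\mathscr B_i$.}

\medskip\noindent{\bf Lemma A.3.} {\it Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$. For $i=1,2$, let $\Pi_i$ be the image of the restriction of $\Pi$ to a set $E_i$ under a measurable map $\pi_i$, and assume that its intensity is $\sigma$-finite. Let $H_i\subset L^2(\nu)$ be the subspace of functions of the form $\one_{E_i}\cdot(g\circ\pi_i)$. If $|\langle g_1,g_2\rangle|\le\kappa\|g_1\|\|g_2\|$ for all $g_i\in H_i$, where $\kappa\le1$, then the maximal correlation of $\Pi_1$ and $\Pi_2$ is at most $\kappa$.}

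\medskip\noindent{\it Proof.} A centered square integrable function $Z_i$ of $\Pi_i$ has a Wiener--It\^o expansion $\sum_{k\ge1}I_k(g_{i,k})$ with respect to $\Pi$, with symmetric kernels $g_{i,k}\in H_i^{\otimes k}$; see \cite[Chapter 18]{LP}. If $P_i$ is the projection on $H_i$, then $\|P_1^{\otimes k}P_2^{\otimes k}\|=\|P_1P_2\|^k\le\kappa$. Hence
\[
|EZ_1Z_2|=\Big|\sum_{k\ge1}k!\langle g_{1,k},g_{2,k}\rangle\Big|\le\kappa\,(EZ_1^2\,EZ_2^2)^{1/2}.\qquad\Box
\]

\noindent{\bf Lemma A.4} (Hilbert's inequality). {\it For real sequences $(x_a)_{a\ge0}$ and $(y_b)_{b\ge1}$,}
\[
\sum_{a,b}\frac{|x_ay_b|}{a+b}\le\pi\Big(\sum_ax_a^2\Big)^{1/2}\Big(\sum_by_b^2\Big)^{1/2}.
\]

\end{document}
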